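# Quantum Lower Bounds for Finite-horizon Markov Decision Processes: Query Depth and Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far quantum value iteration (QVI) can be improved for time-dependent, finite-horizon Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$.

(1) In the exact dynamics setting, consider computing an exactly optimal policy, or exact optimal values, with $D\le H\sqrt A$ rounds of parallel queries. When $S$ and $H$ exceed a fixed polylogarithm of $SAH$, we prove that the total quantum query complexity is
$$\widetilde\Theta\big(S^2AH\cdot\min\{1,H/D\}\big).$$
A classical algorithm can read all $S^2AH$ transition probabilities in one round. Up to logarithmic factors, $H$ rounds of quantum queries therefore save nothing over one classical round.

(2) In the generative model setting, for $\epsilon\le H/400$ and unrestricted depth, we prove lower bounds of $\Omega(S\sqrt AH^{2.5}/\epsilon)$ for policies and $\Omega(SAH^2/\epsilon)$ for Q-values. For $\epsilon\le\sqrt H$, the first is tight up to logarithms, and so is the second when $A\ge H$.

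## 1. Introduction

Markov decision processes are the standard model of sequential decision-making under uncertainty. A finite-horizon MDP is solved by backward induction, which becomes expensive when there are many states and actions.

Quantum computing can lower this cost. Wang et al. (2021) combined quantum maximum searching with quantum mean estimation for discounted MDPs. Luo et al. (2025) treated time-dependent, finite-horizon MDPs. Their algorithm QVI-1 finds an optimal policy with $\widetilde O(S^2\sqrt AH)$ queries to the transition probabilities, but their only lower bound in that setting is classical. With a generative model, their algorithms and those of Ambainis et al. (2025) were improved by Doriguello (2026) to $\widetilde O(S\sqrt AH^{2.5}/\epsilon)$ queries. This is a factor $H$ above the lower bound of Luo et al.

The speedup of QVI-1 has a cost that the query count does not show. The search at time $h$ needs the values at time $h+1$, so the queries form $H$ consecutive phases. Classical value iteration can make all its queries at once.

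Earlier work on parallel queries does not decide whether these phases are necessary. Searching $n$ items in $D$ rounds takes $\Omega(n/D)$ queries (Zalka, 1999). A bound of this form leaves room for a factor-$H$ speedup in $H$ rounds. Element distinctness and $k$-sum also gain a power of $D$ from $D$ rounds (Jeffery et al., 2017). Hash chains are known to be sequential for quantum algorithms (Chung et al., 2021; Blocki et al., 2021), but those bounds concern algorithms that query a tiny part of the oracle. Our algorithms can afford to read many time steps in full.

**Question:** Can the quantum speedup for finite-horizon MDPs be obtained without working through the time steps in turn, and what dependence on the horizon is unavoidable?

**Contributions:**

- **Exact dynamics setting (Section 3).** Our main result is the trade-off between queries and depth for exact solutions, tight up to logarithms, for $D\le H\sqrt A$ and at least polylogarithmic $S$ and $H$. In particular, matching the query count of QVI-1 requires depth $\widetilde\Omega(H\sqrt A)$. See Table 1.
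- **Generative model setting (Section 4).** For $\epsilon\le H/400$, we raise the quantum lower bounds for policies, V-values and Q-values. For $\epsilon\le\sqrt H$, this closes the gap for policies, and for Q-values when $A\ge H$. See Table 2.

## 2. Preliminaries

**Notations.** Write $[n]=\{0,\dots,n-1\}$ and $\Lambda=\lceil\log_2(SAH)\rceil$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. We assume $A\ge2$.

**MDP preliminaries.** An MDP is $\mathcal M=(\mathcal S,\mathcal A,\{P_h\}_{h\in[H]},\{r_h\}_{h\in[H]},H)$, with rewards in $[0,1]$. Its optimal values satisfy $V_H^*=0$ and
$$Q_h^*(s,a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)V_{h+1}^*(s'),\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
A policy $\pi:\mathcal S\times[H]\to\mathcal A$ is *optimal* if $V_0^\pi=V_0^*$. It is *$\epsilon$-optimal* if $\|V_h^\pi-V_h^*\|_\infty\le\epsilon$ for all $h$. Estimates of $\{V_h^*\}$ or $\{Q_h^*\}$ are *$\epsilon$-accurate* if every entry is within $\epsilon$.

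**Quantum preliminaries.** An algorithm alternates arbitrary input-independent operations with *rounds* of parallel oracle calls. Its *depth* is the number of rounds, and its *query complexity* is the total number of calls. All rounds count, including classical rounds and rounds separated by measurements. Controlled and inverse calls are allowed. Algorithms must succeed with probability at least $2/3$ on every input.

## 3. Exact Dynamics Setting

### Background

**Definition 3.1 (Quantum oracle of an MDP).** The oracle $O_{Q\mathcal M}$ acts on binary representations by
$$|s,a,h,s'\rangle|y\rangle|y'\rangle\mapsto|s,a,h,s'\rangle|y\oplus r_h(s,a)\rangle|y'\oplus P_h(s'|s,a)\rangle .$$

### Summary of the Results

*Table 1. Query complexity of computing $\pi^*$ or $V_0^*$ in depth $D$, up to logarithms, under the assumptions of Theorem 3.3.*

| Depth | Classical upper bound | Quantum upper bound | Quantum lower bound |
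|---|---|---|---|
| $1\le D\le H$ | $S^2AH$ | $S^2AH$ | $\boldsymbol{S^2AH}$ [Thm. 3.3] |
| $H\le D\le H\sqrt A$ | $S^2AH$ | $S^2AH^2/D$ [Thm. 3.2] | $\boldsymbol{S^2AH^2/D}$ [Thm. 3.3] |

### 3.1. Parallel Quantum Value Iteration

**Theorem 3.2 (Upper bound).** For $1\le D\le H\sqrt A$, both $\pi^*$ and $V_0^*$ can be computed in depth at most $D$ with $O(\Lambda^2S^2AH\min\{1,H/D\})$ queries.

*Proof.* Put $b=\lfloor(cD/(H\Lambda))^2\rfloor$ for a small constant $c$. If $b=0$, read the whole input in one round.

Otherwise, split the actions into $\lceil A/b\rceil$ groups of size at most $b$, and proceed backward in time. Given $V_{h+1}^*$, one coherent evaluation of $Q_h^*(s,a)$ takes two rounds of $S$ queries. Run quantum maximum searching (Dürr and Høyer, 1996) for all states and groups in parallel. Each search uses $O(\Lambda\sqrt b)$ evaluations and fails with probability at most $1/(3SAH)$. The best group winner gives $\pi^*(s,h)$ and $V_h^*(s)$.

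The depth is $O(H\Lambda\sqrt b)\le D$, and the number of queries is $O(S^2AH\Lambda/\sqrt b)$. ∎

### 3.2. Quantum Lower Bound

**Theorem 3.3 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds for $S\ge C\Lambda^7$, $H\ge C\Lambda$ and $1\le D\le H\sqrt A$. Every quantum algorithm of depth at most $D$ that outputs an optimal policy, or outputs $V_0^*$ exactly, makes at least
$$\frac{c}{\Lambda^8}\,S^2AH\min\Big\{1,\frac HD\Big\}$$
queries to $O_{Q\mathcal M}$. This holds even when rewards lie in $\{0,1\}$ and all transition probabilities have $O(\Lambda)$ bits.

**Main idea.** The proof, given in Appendix A, has three steps.

1. We define a chain of look-ups in unsorted tables, in which each result determines what to search for next. Preparing a table before its key is known helps only if much of the table is read. A potential function charges the algorithm for every part of the chain that it skips in this way.
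2. We make backward induction evaluate the chain, with actions playing the role of table cells.
3. We spread each cell over $\widetilde\Omega(S)$ transition probabilities, which supplies the second factor of $S$.

**Implication.** Suppose that $p$ queries are allowed per round, where $S^2\le p\le S^2AH$. Then the required depth is
$$\widetilde\Omega\Big(\min\Big\{S^2AH/p,\;H\sqrt{S^2A/p}\Big\}\Big).$$
The first term is the cost of reading the input. Up to logarithms, the quantum advantage therefore ends once a round can read a single time step. For unstructured search, it lasts until a round can read the whole input.

The action gaps in our instances are exponentially small in $H/\Lambda$. The theorem makes no claim about inverse-polynomial accuracy.

## 4. Generative Model Setting

### Background

**Definition 4.1 (Quantum generative oracle).** The rewards are known, and the transitions are accessed through a unitary $\mathcal G$ satisfying
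$$\mathcal G|s,a,h\rangle|0\rangle|0\rangle=|s,a,h\rangle\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle|w_{s'}\rangle ,$$
where the $|w_{s'}\rangle$ are auxiliary states. An algorithm must work for every such unitary.

### Summary of the Results

*Table 2. Quantum query complexities up to logarithms, for $\epsilon\le\min\{\sqrt H,H/400\}$.*

| Goal | Upper bound | Lower bound of Luo et al. | Lower bound [Thm. 4.2] |
|---|---|---|---|
| $\epsilon$-optimal policy | $S\sqrt AH^{2.5}/\epsilon$ [Thm. 4.3] | $S\sqrt AH^{1.5}/\epsilon$ | $\boldsymbol{S\sqrt AH^{2.5}/\epsilon}$ |
| $\{V_h^*\}$ | $S\sqrt AH^{2.5}/\epsilon$ [Thm. 4.3] | $S\sqrt AH^{1.5}/\epsilon$ | $\boldsymbol{S\sqrt AH^{2}/\epsilon}$ |
| $\{Q_h^*\}$ | $(SAH^2+S\sqrt AH^{2.5})/\epsilon$ [Cor. 4.4] | $SAH^{1.5}/\epsilon$ | $\boldsymbol{SAH^{2}/\epsilon}$ |

### 4.1. Quantum Lower Bounds

**Theorem 4.2.** Let $S\ge3$, $H\ge2$ and $0<\epsilon\le H/400$. At any depth, the number of queries to $\mathcal G$ is

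- $\Omega(S\sqrt AH^{2.5}/\epsilon)$ for an $\epsilon$-optimal policy;
- $\Omega(S\sqrt AH^2/\epsilon)$ for $\epsilon$-accurate $\{V_h^*\}$;
- $\Omega(SAH^2/\epsilon)$ for $\epsilon$-accurate $\{Q_h^*\}$.

The proof is in Appendix B. We compare these bounds with the following algorithm.

**Theorem 4.3 (Doriguello, 2026, Result 1 and Theorem 1).** For $\epsilon\le\sqrt H$, an $\epsilon$-optimal policy and $\epsilon$-accurate $\{V_h^*\}$ can be computed, with any constant failure probability, using $\widetilde O(S\sqrt AH^{2.5}/\epsilon)$ queries.

**Corollary 4.4.** Under the assumptions of Theorems 4.2 and 4.3, the complexity of finding an $\epsilon$-optimal policy is $\widetilde\Theta(S\sqrt AH^{2.5}/\epsilon)$. Q-values can be estimated with $\widetilde O((SAH^2+S\sqrt AH^{2.5})/\epsilon)$ queries, so their complexity is $\widetilde\Theta(SAH^2/\epsilon)$ when $A\ge H$.

*Proof.* Only the upper bound for Q-values remains. Compute $\epsilon/2$-accurate values $\hat V_h\in[0,H]^{\mathcal S}$ by Theorem 4.3. For each $(s,a,h)$, estimate the expectation of $\hat V_{h+1}$ within $\epsilon/2$. Quantum mean estimation (Montanaro, 2015) does this with $\widetilde O(H/\epsilon)$ queries per triple. ∎

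## 5. Conclusion

In the range of Theorem 3.3, the parallel version of QVI-1 is optimal at every depth, up to logarithms. With a generative model, the horizon exponent for policies is $2.5$ in the range of Corollary 4.4. We leave open the query–depth trade-off at inverse-polynomial accuracy. We also leave open the horizon exponent for V-values, which lies between $2$ and $2.5$.

## Appendix A. Proof of Theorem 3.3

The projectors in A.1 adapt the recording method of Zhandry (2019), which Chung et al. (2021) applied to parallel queries. The exponential weights follow the multiplicative adversary method (Špalek, 2008). The chain is a Feistel network whose round functions are tabulation hashes. Simulating circuits by MDPs goes back to Papadimitriou and Tsitsiklis (1987).

### A.1. A Chain of Table Look-ups

Fix integers $m,n\ge1$, $L\ge3$ and $g\ge10\log_2(2L)$. Let $\Sigma=\{0,1\}^m$ and $N=2^m$. A *key* is a tuple $u=(u(1),\dots,u(g))\in\Sigma^g$. A *table* is a pair of functions $f:[n]\to\Sigma$ and $\rho:\Sigma\to\Sigma^g$. A query to its *cell* $c\in[n]$ returns $(f(c),\rho(f(c)))$.

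The input $X$ consists of tables $(f_{k,i},\rho_{k,i})$ for $1\le k\le2L$ and $1\le i\le g$. All their function values, which we call *coordinates*, are independent and uniform. The tables with first index $k$ form *link* $k$. Links $2\ell-1$ and $2\ell$ form *block* $\ell$. Define
$$u_0=u_1=0,\qquad u_{k+1}=u_{k-1}\oplus\bigoplus_{i=1}^g\rho_{k,i}(u_k(i)).\tag{1}$$
The key $u_k$ depends only on the links before $k$. For every fixing of link $k$, the map $(u_{k-1},u_k)\mapsto(u_k,u_{k+1})$ is a bijection.

**Theorem A.1.** Let $p,d\ge1$ be integers with $pd^2\le N/4096$. An algorithm with at most $d\lfloor(L-1)/2\rfloor$ rounds of $p$ cell queries outputs $u_{2L+1}$ with probability at most $0.01$.

**States and degrees.** Defer all measurements. View the state as a vector-valued function of $X$, with $\|\psi\|^2=\mathbb E_X\|\psi(X)\|^2$. This space is the tensor product of the algorithm's space and one $L^2$ space for each coordinate.

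Let $\mathbb E_y$ be the projector that averages over coordinate $y$. The *degree* of a set of coordinates is the operator $\sum_y(I-\mathbb E_y)$, summed over that set. All degrees commute.

Use the phase form of the oracle. On each basis state of the query registers, a round multiplies the state by at most $p$ signs of the form $\chi_c(f(c),\rho(f(c)))$. Each sign is a sum of functions of two coordinates. A round therefore changes any degree by at most $2p$.

A *window* consists of $d$ consecutive rounds, with the operations between them. It changes any degree by at most $q:=2pd$.

**Projectors.** Fix a table and a symbol $\sigma\in\Sigma$. Let $\kappa_{c,\sigma}$ act on the coordinate $f(c)$ as the projector onto the unit vector
$$e_\sigma=\frac{N\mathbf 1_\sigma-1}{\sqrt{N-1}},\qquad\text{for which}\qquad\langle e_\sigma,\varphi\rangle=\frac{\varphi(\sigma)-\mathbb E\varphi}{\sqrt{N-1}}.\tag{2}$$
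Let $\tau_\sigma=I-\mathbb E_{\rho(\sigma)}$. These projectors commute, so
$$K(\sigma):=I-(I-\tau_\sigma)\prod_c(I-\kappa_{c,\sigma})\ \preceq\ \tau_\sigma+\sum_c\kappa_{c,\sigma}\tag{3}$$
is a projector. Informally, it tests whether $\sigma$ has been found in this table. It commutes with all degrees, because $e_\sigma$ is orthogonal to the constants. States in its kernel do not depend on $\rho(\sigma)$.

Write $K_{k,i}$ for the projector of table $(k,i)$, and put
$$W_k(u)=\prod_{i=1}^g\big(I+7K_{k,i}(u(i))\big),\qquad Y_k(u)=I-\prod_{i=1}^gK_{k,i}(u(i)).$$
Let $W_k$ and $Y_k$ denote these operators at the true key $u_k$. That is, they are controlled on the coordinates of the earlier links. They commute with the degrees of link $k$ and of all later links. Moreover,
$$\|(I-Y_k)\psi\|\le8^{-g}\|W_k\psi\|.\tag{4}$$
Finally, let $\Pi_k$ project onto the states in which link $k$ has degree at most $2q$.

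**Lemma A.2 (Before the key is known).** For a uniform key $u$, we have $\|\mathbb E_u\,\Pi_kW_k(u)^2\Pi_k\|\le2^g$.

*Proof.* By (2), the average of $\kappa_{c,\sigma}$ over $\sigma$ is $(I-\mathbb E_{f(c)})/(N-1)$. By (3), the average $\overline K$ of $K(\sigma)$ is thus at most the degree of the table divided by $N-1$. The symbols $u(i)$ are independent, so
$$\mathbb E_uW_k(u)^2=\bigotimes_i\big(I+63\overline K_{k,i}\big).$$
The claim follows from $63\cdot2q/(N-1)\le1$. ∎

**Lemma A.3 (After the key is known).** If $U$ is a window, then $\|W_kU\psi\|\le2^g\|W_k\psi\|$ for every $\psi$.

*Proof.* Fix a basis state of the query registers and all coordinates outside link $k$. This fixes $u_k$. On one table of link $k$, a round acts as a product $\chi$ of signs for a set $\mathcal C$ of at most $p$ cells. Let $\sigma$ be this table's key symbol, write $K=K(\sigma)$, and suppose $K\varphi=0$. We bound the terms of (3) on $\chi\varphi$.

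- If $c\notin\mathcal C$, then $\kappa_{c,\sigma}$ commutes with $\chi$, so $\kappa_{c,\sigma}\chi\varphi=0$.
- If $c\in\mathcal C$, fix every coordinate except $f(c)$. Then $\varphi(\sigma)=\mathbb E\varphi$, so both $(\chi\varphi)(\sigma)$ and $\mathbb E[\chi\varphi]$ are bounded by the norm of this restriction of $\varphi$. By (2), $\|\kappa_{c,\sigma}\chi\varphi\|^2\le4\|\varphi\|^2/(N-1)$. The same identity gives $\|\mathbf 1[f(c)=\sigma]\varphi\|^2\le\|\varphi\|^2/N$.
- Let $\chi'$ be $\chi$ with $\rho(\sigma)$ replaced by $0$. Then $\tau_\sigma\chi'\varphi=0$. Also $\chi=\chi'$ unless $f(c)=\sigma$ for some $c\in\mathcal C$. Hence $\|\tau_\sigma\chi\varphi\|^2\le4p\|\varphi\|^2/N$.

It follows that $\|K\chi(I-K)\|\le4\sqrt{p/N}$. Since $\chi$ is self-adjoint, the commutator $[K,\chi]$ obeys the same bound. Therefore
$$\|(I+7K)\chi(I+7K)^{-1}\|\le1+28\sqrt{p/N}.$$
Input-independent operations commute with $W_k$. Over $g$ tables and $d$ rounds, the total factor is at most $e^{28g/64}\le2^g$. ∎

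**Lemma A.4 (Averaging the next key).** For keys $u,u'$, let $B(u,u')$ be a positive semidefinite operator on the algorithm's space and the links after $k$. Let $\overline B(u)$ be its average over $u'$. Then
$$\langle Y_k\xi,\,B(u_k,u_{k+1})Y_k\xi\rangle\le g\,\langle\xi,\overline B(u_k)\xi\rangle .$$

*Proof.* Fix the links before $k$, and write $K_i=K_{k,i}(u_k(i))$. Then $Y_k$ is the sum of the mutually orthogonal projectors $R_i=K_1\cdots K_{i-1}(I-K_i)$. By Cauchy–Schwarz, the left side is at most $g\sum_i\langle R_i\xi,B(u_k,u_{k+1})R_i\xi\rangle$.

The state $R_i\xi$ does not depend on $\rho_{k,i}(u_k(i))$. By (1), averaging over that coordinate replaces $B$ by $\overline B(u_k)$. This operator commutes with each $R_i$, and $\sum_iR_i\preceq I$. ∎

Applying the lemma twice shows that, if $B$ acts on the algorithm's space and the blocks after $\ell$, then
$$\phi=Y_{2\ell}Y_{2\ell-1}\xi\quad\Longrightarrow\quad\langle\phi,B(u_{2\ell},u_{2\ell+1})\phi\rangle\le g^2\,\|\mathbb E_{u,u'}B(u,u')\|\,\|\xi\|^2.\tag{5}$$

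**Proof of Theorem A.1.** Pad the algorithm to $J=\lfloor(L-1)/2\rfloor$ windows $U_0,\dots,U_{J-1}$. The algorithm may read some blocks completely, and may choose them in superposition. We first define, for each time, a block that it has not read in this way.

*Step 1: choosing a block.* Let $\deg_\ell$ be the degree of block $\ell$, and set
$$\Gamma(\ell)=\ell+\frac1q\sum_{\ell'>\ell}\deg_{\ell'}\qquad(0\le\ell\le L).$$
For $j\le J$, let $F_{j,\ell}$ project onto the degree vectors for which $\ell-1$ is the largest index with $\Gamma\le2j$. Only $1\le\ell\le2j+1\le L$ can occur. This projector involves only the degrees of block $\ell$ and later blocks.

On its range, $\Gamma(\ell-1)\le2j<\Gamma(\ell)$. Since $\Gamma(\ell)-\Gamma(\ell-1)=1-\deg_\ell/q$, we have there
$$\deg_\ell<q,\qquad\Gamma(\ell)\le2j+1.\tag{6}$$
Define $Z_j=\sum_\ell Y_{2\ell}Y_{2\ell-1}F_{j,\ell}$.

*Step 2: one window.* We claim that for $j<J$,
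$$\|(I-Z_{j+1})U_jZ_j\|\le\delta:=2L^2g2^{-g}.\tag{7}$$
Take $\|\xi\|=1$, fix $\ell$, and let $\phi=Y_{2\ell}Y_{2\ell-1}F_{j,\ell}\xi$. The two $Y$ operators do not act on later blocks, so $\phi$ still has $\Gamma(\ell)\le2j+1$. Thus $U_j\phi$ has $\Gamma(\ell)\le2j+2$, which gives
$$U_j\phi=\sum_{\ell'>\ell}v_{\ell'},\qquad v_{\ell'}=F_{j+1,\ell'}U_j\phi .$$
Fix $\ell'>\ell$, and write $k=2\ell'-1$ and $v=v_{\ell'}$. Then
$$(I-Z_{j+1})v=(I-Y_k)v+(I-Y_{k+1})Y_kv.\tag{8}$$

Consider the first term. By (6), link $k$ has degree below $q$ in $v$. A window changes this degree by at most $q$, so $v=F_{j+1,\ell'}U_j\Pi_k\phi$. The projector $F_{j+1,\ell'}$ commutes with $Y_k$. Hence (4) and Lemma A.3 give
$$\|(I-Y_k)v\|\le8^{-g}2^g\|W_k\Pi_k\phi\|.$$
Apply (5) with $B=\Pi_kW_k^2\Pi_k$, regarding $u_k$ as a function of $(u_{2\ell},u_{2\ell+1})$ and the intermediate links. For every fixing of those links, bijectivity shows that a uniform pair produces a uniform $u_k$. Lemma A.2 now gives $\|W_k\Pi_k\phi\|\le g2^{g/2}$. The first term of (8) therefore has norm at most $g2^{-g}$.

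For the second term, (6) gives $Y_kv=\Pi_{k+1}Y_kv$. Apply (4), then Lemma A.4 with $B(u,u')=\Pi_{k+1}W_{k+1}(u')^2\Pi_{k+1}$, and then Lemma A.2. The norm is at most $8^{-g}\sqrt{g2^g}\le g2^{-g}$.

Summing over at most $L^2$ pairs $(\ell,\ell')$ proves (7).

*Step 3: all windows.* Let $\psi_j$ be the true state after $j$ windows. Put $\xi_0=\psi_0$ and $\xi_{j+1}=U_jZ_j\xi_j$. The state $\psi_0$ is constant in $X$, so $Z_0\xi_0=\psi_0$. Our assumption on $g$ gives $2J\delta\le1$. Induction using (7) yields
$$\|\xi_j\|\le2,\qquad\|\psi_j-Z_j\xi_j\|\le2j\delta .$$

Let $B$ project onto the states whose output equals $u_{2L+1}$. For every $\ell$, bijectivity shows that its average over $(u_{2\ell},u_{2\ell+1})$ has norm at most $2^{-gm}$. By (5), $\|BZ_J\xi_J\|\le2Lg2^{-g/2}$. Since $2L\le2^{g/10}$ and $g\ge25$,
$$\|B\psi_J\|\le2L^3g2^{-g}+2Lg2^{-g/2}\le2g2^{-0.4g}<0.1.\qquad∎$$

### A.2. Embedding the Chain in an MDP

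For a sufficiently small absolute constant $c_1$, set
$$g=20\Lambda,\qquad L=\lfloor c_1H/\Lambda\rfloor,\qquad w=\lfloor c_1S/\Lambda^2\rfloor,\qquad R=100S^2AH .$$
Let $N=2^m$ be the largest power of two that is at most $c_1SA/\Lambda^4$, and let $n=gN$. For large $C$, these parameters meet the assumptions of A.1, and $m\le\Lambda$.

Call $X$ *complete* if every $f_{k,i}$ is onto. This fails with probability at most $2LgNe^{-g}\le0.01$. A *sharing* of a bit $b$ is a vector $(x_0,\dots,x_w)$ of nonnegative integers with sum $wR+b$.

**Lemma A.5.** There is a list of at most $S^2AH$ bits, each a function of one cell of $X$, such that any sharings of these bits define an MDP with parameters $S,A,H$ and the following properties.

1. The rewards are fixed and lie in $\{0,1\}$.
2. Each share, divided by a fixed power of two $M=2^{O(\Lambda)}$, is the transition probability at exactly one address $(s,a,h,s')$. All other probabilities are fixed multiples of $1/M$.
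3. If $X$ is complete, then any optimal policy determines $u_{2L+1}$, and so does $V_0^*$.

*Proof.* We build the MDP backward in time. At each time, certain states are *wires*. For complete $X$, their optimal values take two levels, and the higher level means true. The wires always include constants $\mathsf T$ and $\mathsf F$. A bit $y$ is stored on two wires, "$y=0$" and "$y=1$".

The rewards at time $H-1$ encode the constants and $u_0,u_1$. All earlier rewards are zero. We may therefore rescale the two levels to $0$ and $1$ after each step. We use three kinds of step.

*OR step.* A new wire has two deterministic actions, which lead to two old wires. This also allows any number of copies of a wire.

*AND step.* One action moves to two old wires with probability $1/2$ each. Another moves to $\mathsf T$ and $\mathsf F$ with probability $1/2$ each. The new value is $1$ if both wires are true, and $1/2$ otherwise. A wire is carried forward by taking its AND with itself.

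*Table step for link $k$.* A preceding OR step makes $w+1$ fresh copies of each constant and of each wire storing $u_k$. Let $M$ be the least power of two that is at least $(m+1)(2wR+1)$.

For every table $i$, cell $c$, bit position $t\le gm$ and $e\in\{0,1\}$, we create a *test action*. Write $(\sigma,z)$ for the contents of the cell. The action distributes $M$ units of probability as follows.

- For each $j\le m$ and $e'\in\{0,1\}$, place a sharing of $\mathbf 1[\sigma_j=e']$ on the copies of the wire "$u_k(i)_j=e'$".
- Place a sharing of $\mathbf 1[z_t=e]$ on the copies of $\mathsf T$, and a sharing of $\mathbf 1[z_t\ne e]$ on the copies of $\mathsf F$.
- These sharings always total $(m+1)(2wR+1)$. Place the fixed remainder on the original $\mathsf F$.

Every test action has its own sharings. Put $\theta=(m+1)(wR+1)/M$. The action's value is $\theta$ if $\sigma=u_k(i)$ and $z_t=e$. Otherwise it is at most $\theta-1/M$.

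For each $(i,t,e)$, distribute the $n$ test actions over $\lceil n/(A-1)\rceil$ states. Give each of these states one more action, which moves to $\mathsf T$ with probability $\theta-1/M$ and otherwise to $\mathsf F$. These states are then wires with levels $\theta-1/M$ and $\theta$. To carry an old wire forward at the same levels, move to it with probability $1/M$, to $\mathsf T$ with probability $\theta-1/M$, and otherwise to $\mathsf F$.

If $X$ is complete, the OR of the wires for $(i,t,e)$ is the wire "$\rho_{k,i}(u_k(i))_t=e$". Computing it takes $O(\Lambda)$ OR steps. In the two-wire encoding, an XOR takes one AND step and one OR step. Thus (1) takes $O(\Lambda)$ steps per link. The number of states in use at any time is
$$O\big(gmw+g^2m\lceil n/(A-1)\rceil\big)=O(c_1S+\Lambda^3).$$
For small $c_1$ and large $C$, the $2L$ links fit within $S$ states and $H-2$ steps. Spare steps copy the wires. Spare actions repeat a fixed action of their state, and spare states receive arbitrary fixed deterministic transitions.

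At time $0$, copy the wires of $u_{2L+1}$, so that $V_0^*$ determines this key. For each of its bits, also add a state whose actions choose between the bit's two wires. Every optimal policy chooses the true one. ∎

### A.3. From Transition Queries to Cell Queries

**Proof of Theorem 3.3.** An algorithm of depth below $H$ also has depth at most $H$, so assume $H\le D\le H\sqrt A$. Suppose it makes $T$ queries. Splitting its wide rounds gives at most $2D$ rounds of $p_0=\lceil T/D\rceil$ queries each.

We use it to solve the chain problem. For each bit $b$ in Lemma A.5, independently draw $z_1,\dots,z_w$ uniformly from $[R]$, and draw a *special index* $\iota$ uniformly from $\{1,\dots,w\}$. Use the sharing
$$x_j=z_j+b\,\mathbf 1[j=\iota]\quad(1\le j\le w),\qquad x_0=wR-\sum_{j=1}^wz_j .$$
Only the special share $x_\iota$ depends on $X$, and one cell query determines it. Set
$$p=\lceil6p_0/w\rceil+2\lceil\log_2(400D)\rceil .$$

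Simulate a round exactly on the basis states that address at most $p$ distinct special shares, and act as the identity on the others. This takes two rounds of $p$ cell queries, one to fetch the cells and one to erase them. The output distribution of this truncated algorithm depends only on the shares and the special indices.

To analyse it, consider a second distribution on these data. Draw $x_1,\dots,x_w$ uniformly from $[R]$, put $x_0=wR+b-\sum_{j\ge1}x_j$, and draw $\iota$ independently. For each bit, the two distributions of $(x,\iota)$ are within total variation distance $1/R$. Over all bits, the distance is at most $0.01$.

Under the second distribution, the special indices are independent of the MDP, and hence of the states of the untruncated algorithm. For any fixed list of $p_0$ addresses, the number of distinct special shares among them is a sum of independent Bernoulli variables. Its mean is at most $p_0/w$. Since $p\ge6p_0/w$, the Chernoff bound shows that it exceeds $p$ with probability at most $2^{-p}$.

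Truncating one round therefore changes the untruncated state by at most $2\cdot2^{-p/2}\le1/(200D)$ in expected norm. By a hybrid argument, the final states differ by at most $0.01$ in expected norm. Allowing also for the change of distribution and for incomplete inputs, we obtain $u_{2L+1}$ with probability greater than $0.6$. We have used at most $4D$ rounds of $p$ cell queries.

Apply Theorem A.1 with
$$d=\left\lceil\frac{4D}{\lfloor(L-1)/2\rfloor}\right\rceil=O(\Lambda D/H).$$
It forces $pd^2>N/4096$, and so
$$\frac{6T}{Dw}+O(\Lambda)\ \ge\ p\ =\ \Omega\Big(\frac{SAH^2}{\Lambda^6D^2}\Big).$$
Since $D\le H\sqrt A$, the right side is $\Omega(S/\Lambda^6)$. For $S\ge C\Lambda^7$ with $C$ large, it absorbs the $O(\Lambda)$ term. Substituting $w=\Theta(S/\Lambda^2)$ gives $T=\Omega(S^2AH^2/(\Lambda^8D))$. ∎

## Appendix B. Proof of Theorem 4.2

The instances adapt the biased exits to absorbing states used in classical lower bounds (see Domingues et al., 2021). The lemma below uses the adversary argument of Ambainis (2002).

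**Lemma B.1.** Let an oracle be block diagonal in an address register, with $\nu$ disjoint groups of $b$ addresses. Independently, each group is empty with probability $1/2$, and otherwise has one uniformly chosen marked address. Suppose that marking an address changes only its block, by at most $\vartheta$ in operator norm. An algorithm that decides emptiness correctly for an expected fraction at least $7/12$ of the groups makes at least $\nu\sqrt b/(144\vartheta)$ queries.

*Proof.* For group $i$, draw the other groups at random and draw an address $a$ in group $i$. Let $\psi_i$ and $\psi_i'$ be the algorithm's states when group $i$ is empty and when $a$ is marked, respectively. Put
$$\Phi=\sum_i\mathbb E\,\mathrm{Re}\langle\psi_i,\psi_i'\rangle .$$
Initially $\Phi=\nu$. At the end, the probabilities of answering "empty" differ by at least $1/6$ on average. The average of $\|\psi_i-\psi_i'\|^2$ is thus at least $1/36$, so $\Phi\le\nu-\nu/72$.

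Let $\Pi_a$ project onto address $a$. One query changes $\Phi$ by at most $\vartheta\sum_i\mathbb E\|\Pi_a\psi_i\|\|\Pi_a\psi_i'\|$. Each of the two input distributions is the original one conditioned on an event of probability $1/2$. Also, $a$ is independent of $\psi_i$. Hence
$$\sum_i\mathbb E\|\Pi_a\psi_i\|^2\le2/b,\qquad\sum_i\mathbb E\|\Pi_a\psi_i'\|^2\le2 .$$
By Cauchy–Schwarz, the change is at most $2\vartheta/\sqrt b$. ∎

**Proof of Theorem 4.2.** Take absorbing states $\top$ and $\bot$ with rewards $1$ and $0$. Give the other $S-2$ states reward $1/2$. Let $H_0=\lfloor H/2\rfloor$, and let $\lambda,\eta\in(0,1]$.

At a time $h<H_0$, action $a$ keeps such a state $s$ in place with probability $1-\lambda$. It moves to $\top$ with probability $\lambda(1+\eta x_{s,h,a})/2$ and to $\bot$ with probability $\lambda(1-\eta x_{s,h,a})/2$. From time $H_0$ on, the state stays in place. Set $x_{s,h,0}=1/2$. For $a\ne0$, let $x_{s,h,a}\in\{0,1\}$ indicate whether the address is marked.

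Use trivial auxiliary states. The prepared states for $x=0$ and $x=1$ are real unit vectors at distance at most $\eta\sqrt\lambda$. Define the marked block as the unmarked block followed by the plane rotation between these vectors. Then Lemma B.1 applies with $\vartheta=\eta\sqrt\lambda$.

*Policies.* Take $\lambda=1/H$ and $\eta=128\epsilon/H_0\le1$. Each pair $(s,h)$ with $h<H_0$ gives a group of $A-1$ actions. For every policy,
$$V_0^\pi(s)=\frac H2+\sum_{h<H_0}(1-\lambda)^h\lambda\eta\,\frac{H-h-1}{2}\,x_{s,h,\pi(s,h)} .$$
Every coefficient of $x$ is at least $\eta/8$. Answer "empty" exactly when $\pi(s,h)=0$. Each wrong answer costs at least $\eta/16$ in value, so an $\epsilon$-optimal policy gives at most $H_0/8$ wrong answers per state. The expected correct fraction is at least $\frac23\cdot\frac78=\frac7{12}$. Lemma B.1 gives
$$T\ge\frac{(S-2)H_0\sqrt{(A-1)H}}{144\,\eta}=\Omega\Big(\frac{S\sqrt AH^{2.5}}{\epsilon}\Big).$$

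*Values.* Take $\lambda=1$ and $\eta=17\epsilon/H$. For $h<H_0$,
$$Q_h^*(s,a)=\frac{H-h}2+\eta\,x_{s,h,a}\frac{H-h-1}2 .$$
With the same groups, $V_h^*(s)$ differs by at least $\eta H/8>2\epsilon$ between the empty and nonempty cases. Lemma B.1 gives $\Omega(S\sqrt AH^2/\epsilon)$.

For Q-values, make each triple $(s,h,a)$ with $h<H_0$ and $a\ne0$ its own group. An $\epsilon$-accurate estimate decides all $(S-2)H_0(A-1)$ groups. Lemma B.1 with $b=1$ gives $\Omega(SAH^2/\epsilon)$. ∎
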